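\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Timeliness Without Time Stamps: A Cube-Root Law for Coordinated Parallel Status Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel devices keep a monitor fresh only if it can tell which of the out-of-order packets is recent. With time stamps, $N$ identical zero-wait devices give an average Age of Information (AoI) of order $N^{-1/2}$. This work determines what is possible when each packet carries only one of $K$ labels and the monitor can neither identify the sender nor date the payload. The devices are non-preemptive, have exponential service times, and are run by a controller that sees every completion. The monitor shares a clock and a random seed with the controller and may store packets. For service rates within a fixed ratio of each other, we find the minimum average AoI over all causal policies, up to constant factors, for every $N$ and $K$. With no header at all, it is $\Theta(N^{-1/3}\log N)$ mean service times. For $K=N^{\alpha}$ with fixed $0<\alpha<1/2$, it is $\Theta((\log N/(NK))^{1/3})$. The order $N^{-1/2}$ is attained if and only if the header has at least $\frac12\log_2N-O(1)$ bits. For arbitrary rates $\mu_i$ and no header, the minimum is $(\sum_i\mu_i^3)^{-1/3}$ up to a factor $O(\log^{4/3}N)$. The policy that attains these bounds uses the timing of later packets to tell the monitor which earlier packet was fresh.
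\end{abstract}

\section{Introduction}
Many Internet of Things applications, from fire detection to vehicle control, act on the latest known state of a remote process. The Age of Information (AoI) measures how old that knowledge is: it is the time since the update held by the monitor was generated \cite{kaul,survey}.

The first studies of AoI treated a single server, for which both the update rate \cite{kaul} and the sampling policy \cite{sun} have been optimized. Parallel servers reduce the AoI further, but deliver packets out of order. Their AoI was analyzed for two and for infinitely many servers in \cite{kam}, and for preemptive servers in \cite{yates,javani}. Scheduling and replication were studied in \cite{bedewy}. Recent work covers the Erlang loss system \cite{akar} and unreliable servers \cite{dadlani}. In all these models, the monitor knows which received packet is the freshest.

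Our starting point is the work of Chen \emph{et al.} \cite{chen}, who derived the average AoI of $N$ heterogeneous zero-wait (ZW) devices with exponential service times. Their formula is a scaled mean of the first repeat in a sequence of device indices. This is a birthday problem \cite{camarri}, so the AoI has order $(\sum_i\mu_i^2)^{-1/2}$, or $N^{-1/2}$ for unit rates. Their proof also shows that the sequence of device indices decides which packets refresh the monitor. Time stamps are therefore not needed: a header of $\log_2N$ bits does the same job. This raises a basic question. How much of the gain of parallel transmission comes from the devices, and how much from the information that lets the monitor undo the reordering?

Several lines of work are related to this question. Erroneous time stamps were studied in \cite{siddiky}, and scheduling without knowledge of the AoI in \cite{zhao}. Bounded headers on reordering channels are a classical topic \cite{mansour,tempero}, where the aim is to deliver an entire sequence. Packet timing carries information through a queue \cite{anantharam}, and bounds are known for several servers \cite{sundaresan} and for identical tokens \cite{rose}. None of these works gives the minimum AoI of parallel devices under a header constraint.

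We study that minimum for non-preemptive exponential devices run by one controller, which sees their completions and shares a clock and a random seed with a monitor that may store packets. The contributions are as follows.
\begin{itemize}
\item For rates within a fixed ratio, we determine the minimum average AoI up to constant factors for every number $N$ of devices and every number $K$ of labels. It tends to zero even if all packets look alike, at the exact order $N^{-1/3}\log N$. The square-root law holds if and only if $K=\Omega(\sqrt N)$.
\item The upper bound is attained by identifying a fresh packet \emph{after} its delivery. The controller sees which arrival was fresh and signals its position through the timing and labels of later traffic. The matching lower bound holds for all causal policies.
\item For arbitrary rates and no header, the minimum is $(\sum_i\mu_i^3)^{-1/3}$ up to a factor $O(\log^{4/3}N)$. For rates within a fixed ratio, we also find the order of the minimum when the instantaneous devices of \cite{chen} are added.
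\end{itemize}

\section{System Model}\label{sec:model}
In this section, we describe the system, the admissible policies and the metric.

\subsection{Multi-Queue System With Finite Headers}
There are $N$ type-1 devices that observe one process. When device $i$ is started, it takes a sample and sends it to the monitor. The service time is exponential with rate $\mu_i>0$, independently of everything else. Service cannot be interrupted. All devices are idle at time zero.

A \emph{controller} decides when to start each idle device and gives each packet a \emph{label} in $\{1,\dots,K\}$. It learns of every completion immediately, including which device has finished. A header of $b$ bits corresponds to $K=2^b$, and $K=1$ means that there is no header.

The \emph{monitor} sees the arrival time and the label of every packet. It does not see the sending device, and it does not use payloads to order packets. It may store packets, and at each time it \emph{holds} one of them as the current status. It starts with a packet generated at time zero. The controller and the monitor share a clock and a random seed that is independent of the service times. A \emph{policy} is a pair of causal decision rules for the two parties, each based on that party's observations and the seed.

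Following \cite{chen}, we distinguish two systems.
\begin{itemize}
\item \emph{Basic System}: only the type-1 devices are present.
\item \emph{Hybrid System}: type-2 devices also deliver updates, without delay, at the points of an independent Poisson process of total rate $\lambda>0$. They use dedicated connections, so the monitor recognizes their updates.
\end{itemize}

\subsection{AoI Metric}
Let $\Delta(t)$ be $t$ minus the generation time of the packet held at time $t$. The minimum average AoI of the Basic System is
\begin{equation}
\Delta^{\rm Basic}_{N,K}=\inf\ \limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\int_0^{\mathcal T}\E[\Delta(t)]\,dt,
\end{equation}
where the infimum is over all policies. We define $\Delta^{\rm Hybrid}_{N,K}$ in the same way.

\section{Point-Process Analysis Framework}\label{sec:frame}
The analysis separates what the monitor sees from the identity of the packets. As in \cite{sundaresan}, we view the devices as a point-process channel.

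Fix a window $(t-x,t]$ and shift it to $(0,x]$. Let $\mathcal H$ consist of the seed and the whole history up to the start of the window. Let $X_k(s)$ be the total rate of the devices that are sending a packet with label $k$ at time $s$. Let $Y$ be the list of times and labels $(s_i,k_i)$ of the arrivals in the window.

By memorylessness, the window can be generated as follows. Draw independent uniform variables $U=(U_1,U_2,\dots)$ on $[0,1]$. Let label $k$ arrive with intensity $X_k(s-)$. At the $i$-th arrival, represent the busy devices with label $k_i$ by consecutive intervals whose lengths are their rates, with the most recently started device first. The device that finishes is the one whose interval contains $U_iX_{k_i}(s_i-)$.

Given $\mathcal H$ and $U$, the intensities are functions of the past of $Y$. We use two standard facts about such processes \cite{bremaud}. First, $Y$ has the conditional density
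\begin{equation}\label{density}
\prod_iX_{k_i}(s_i-)\,\exp\Big(-\int_0^x\sum_kX_k(s)\,ds\Big).
\end{equation}
Second, let $\sigma\le x$ be a stopping time, and let $b_k$ be adapted step processes that are bounded and bounded away from zero. Put
\begin{equation}\label{Lambda}
\Lambda=\sum_{s_i\le\sigma}\ln\frac{X_{k_i}(s_i-)}{b_{k_i}(s_i-)}-\int_0^\sigma\sum_k(X_k-b_k)\,ds .
\end{equation}
Then $\E e^{-\Lambda}\le1$, and $\E\Lambda$ is the expected integral over $(0,\sigma]$ of $\sum_k[X_k\ln(X_k/b_k)-X_k+b_k]$. Since $\ln y\le y-1$ and $\max(\Lambda,0)\le\Lambda+e^{-\Lambda}$, Markov's inequality gives, for $\gamma>0$,
\begin{equation}\label{tail}
\PP(\Lambda>\gamma)\le\frac1\gamma\Big(1+\E\int_0^\sigma\sum_k\frac{(X_k-b_k)^2}{b_k}\,ds\Big).
\end{equation}
Labels with $X_k=0$ before $\sigma$ may be omitted from these sums.

\section{Minimum Average AoI of the Multi-Queue System}
For a real number $\nu\ge1$ and $1\le K\le\sqrt\nu$, define
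\begin{gather}
L=1+\ln\frac{\nu}{K^2},\qquad J=\frac{L}{\ln(2+K/L)},\label{LJ}\\
\Phi(\nu,K)=\left(\frac{L\,(1+J+J^2/K)}{\nu K}\right)^{1/3}.
\end{gather}
For $K>\sqrt\nu$, put $\Phi(\nu,K)=\nu^{-1/2}$. In both cases $\Phi(\nu,K)\ge\nu^{-1/2}$.

\subsection{The Minimum Average AoI of the Basic System}
\begin{theorem}\label{main}
There is an absolute constant $c>0$, and for each $\kappa\ge1$ a constant $C_\kappa$, with the following property. If all rates lie in $[\mu/\kappa,\mu]$, then for all positive integers $N$ and $K$,
\begin{equation}
\frac c\mu\,\Phi(N,K)\le\Delta^{\rm Basic}_{N,K}\le\frac{C_\kappa}\mu\,\Phi(N,K).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{app:lower} and \ref{app:upper}.
\end{IEEEproof}

The exponent has a simple informal explanation. Take unit rates and a target age $x$. About $Nx$ devices can be started in time $x$. If they all use one label, they add about $Nx^2$ arrivals during that time. Older packets with this label cause about $Nx/K$ arrivals, with fluctuations of size $\sqrt{Nx/K}$. The new packets outnumber the old ones only if $x\gtrsim1/K$, but their presence can be \emph{detected} once $x\gtrsim(NK)^{-1/3}$. Detectable bursts suffice to send the position of a fresh packet. That position takes about $L$ nats to describe and about $1+J$ bursts to send.

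\begin{corollary}\label{regimes}
Let the rates lie in $[\mu/\kappa,\mu]$ with $\kappa$ fixed, and let $N\to\infty$.
\begin{enumerate}
\item If $1\le K\le\ln N$, then $\mu\Delta^{\rm Basic}_{N,K}=\Theta\big((NK^2)^{-1/3}\ln N\big)$.
\item If $K=\lfloor N^\alpha\rfloor$ with fixed $0<\alpha<1/2$, then $\mu\Delta^{\rm Basic}_{N,K}=\Theta\big((\ln N/(NK))^{1/3}\big)$.
\item $\mu\Delta^{\rm Basic}_{N,K}=O(N^{-1/2})$ if and only if $\log_2K\ge\frac12\log_2N-O(1)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In the first two cases $L=\Theta(\ln N)$, while $J=\Theta(\ln N)$ and $J=\Theta(1)$, respectively. For $K\le\sqrt N$ we have $(\sqrt N\Phi)^3=L(1+J+J^2/K)\sqrt N/K$. Since $J\le L/\ln2$, this is bounded exactly when $\sqrt N/K$ is bounded.
\end{IEEEproof}

Without a header, devices of very different speeds combine, up to logarithmic factors, through the cubes of their rates.

\begin{theorem}\label{hetero}
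There are absolute constants $c,C>0$ such that, for arbitrary positive rates,
\begin{equation}
\frac{c}{(\sum_i\mu_i^3)^{1/3}}\le\Delta^{\rm Basic}_{N,1}\le\frac{C\,(1+\ln N)^{4/3}}{(\sum_i\mu_i^3)^{1/3}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:hetero}.
\end{IEEEproof}

\begin{remark}\label{blind}
It matters that the controller knows which packet was delivered. Suppose that all rates equal $\mu$, and that the times and labels of all starts depend only on the monitor's observations and the seed. Then the average AoI is at least $c/(K\mu)$, as shown at the end of Appendix \ref{app:lower}. In particular, the AoI of the ZW policy without a header does not tend to zero.
\end{remark}

\subsection{The Minimum Average AoI of the Hybrid System}
\begin{corollary}\label{hybrid}
If the type-1 rates lie in $[\mu/\kappa,\mu]$, then
\begin{equation}
\Delta^{\rm Hybrid}_{N,K}=\Theta\big(\min\{\Phi(N,K)/\mu,\ 1/\lambda\}\big),
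\end{equation}
with constants that depend only on $\kappa$.
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:hybrid}.
\end{IEEEproof}

\section{Comparison of the Scaling Laws}
Table \ref{tab} lists the orders given by Theorem \ref{main}. We have not optimized the constants, so the table describes scaling and does not predict the AoI of a small system.

\begin{table}[t]
\centering
\caption{Order of the Minimum Average AoI for Unit Rates.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Header bits & $K$ & Order of $\Delta^{\rm Basic}_{N,K}$\\ \hline
$0$ & $1$ & $N^{-1/3}\ln N$\\ \hline
$\log_2\ln N$ & $\ln N$ & $N^{-1/3}(\ln N)^{1/3}$\\ \hline
$\frac14\log_2N$ & $N^{1/4}$ & $N^{-5/12}(\ln N)^{1/3}$\\ \hline
$\frac12\log_2N$ or more & $\ge\sqrt N$ & $N^{-1/2}$\\ \hline
\end{tabular}
\end{table}

On logarithmic axes, the slope $-1/2$ seen in \cite{chen} becomes $-1/3$ when the header is removed. Half the bits of a device index restore the original order.

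The header also affects deployment. Let all devices have unit rate, and let a type-2 device cost $h\gg1$ times as much as a type-1 device. By Corollary \ref{hybrid}, the two types give AoI of the same order at a budget of order $h^2$ when headers are long. Without a header, this happens at a budget of order $(h/\ln h)^{3/2}$.

\section{Conclusion}
We determined, up to constant factors, the minimum average AoI of centrally controlled parallel exponential devices with comparable rates, for every header size. A cube-root law with a logarithmic factor holds without any header, and about $\frac12\log_2N$ bits recover the square-root law. The leading constants, general service laws, and devices that act without a common controller remain open.

\appendix
\subsection{Proof of Theorem 1: Lower Bound}\label{app:lower}
Scale time so that all rates are at most one. For quantities indexed by $t$, let $\overline\PP$ and $\overline\E$ denote the upper limits of the time averages of probabilities and expectations. We prove the following more general statement.

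\begin{proposition}\label{conv}
There is an absolute constant $c_0>0$ with the following property. Let all $\mu_i\le1$, let $\nu\ge\max(1,\sum_i\mu_i^3)$, and let $K\le\sqrt\nu$. Then every policy satisfies $\overline\PP(\Delta(t)<x)\le1/2$ for $x=c_0\Phi(\nu,K)$.
\end{proposition}

The conclusion implies that the average AoI is at least $x/2$. Taking $\nu=N$ gives the lower bound for $K\le\sqrt N$.

For any $K$, devices are started at a long-run mean rate of at most $N$, and each finishes within time $x$ with probability at most $x$. Hence
\begin{equation}\label{union}
\overline\PP(\Delta(t)<x)\le Nx^2 .
\end{equation}
The choice $x=(2N)^{-1/2}$ settles $K>\sqrt N$. It remains to prove the proposition.

\subsubsection{The intensities change slowly}
We use the notation of Section \ref{sec:frame} and write $X_k^0=X_k(0)$. Weight each transmission by the rate of its device. For label $k$, let $a_k(s)$ and $d_k(s)$ be the total weights of the starts and completions in $(0,s]$. Let $o_k(s)$ be the part of $d_k(s)$ due to transmissions started before the window. With $v_k=a_k+o_k$, we have
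\[
X_k=X_k^0+a_k-d_k,\qquad d_k\le v_k .
\]
Put $p=144Kx$ and $H=128x\sqrt{K\nu}$. Call the window \emph{regular} if, at $s=x$,
\begin{equation}\label{regular}
v_k(s)\le pX_k^0\ \text{ for all }k,\qquad\sum_k\frac{2v_k(s)}{\sqrt{X_k^0}}\le H,
\end{equation}
where $0/0=0$.

\begin{lemma}\label{lem:reg}
If $p\le1/2$, then $\overline\PP(\text{not regular})\le1/4$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal B_k$ be the set of busy devices with label $k$. Two applications of the Cauchy--Schwarz inequality give, in every state,
\begin{equation}\label{CS}
\sum_k\frac{\sum_{i\in\mathcal B_k}\mu_i^2}{\sqrt{X_k}}\le\sum_k\Big(\sum_{i\in\mathcal B_k}\mu_i^3\Big)^{1/2}\le\sqrt{K\nu}.
\end{equation}
Write $a_k,o_k$ for the values at $s=x$. A transmission in progress on device $i$ ends in the window with probability at most $\mu_ix$. Therefore
\begin{equation}\label{old}
\E\sum_k\frac{o_k}{X_k^0}\le Kx,\qquad\E\sum_k\frac{o_k}{\sqrt{X_k^0}}\le x\sqrt{K\nu}.
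\end{equation}

Now consider a bounded function of the state that rises at starts and falls at completions. If its mean rate of decrease is at most $r_0$ in every state, then the $\overline\E$-mean of the sum of its rises in a window is at most $r_0x$. We apply this to two functions.

The first is $\sum_k\sqrt{X_k}$. A completion of device $i$ lowers it by at most $\mu_i/\sqrt{X_k}$, so \eqref{CS} bounds its rate of decrease. A start in the window raises it by at least $\mu_i/(2\sqrt{X_k^0+a_k})$.

For the second, let $n_{kr}$ count the devices in $\mathcal B_k$ with rate in $(2^{-r-1},2^{-r}]$, for $r\ge0$. Take $\sum_{k,r}\sum_{l=1}^{n_{kr}}1/l$. Its rate of decrease is at most $\sum_{k,r}2^{-r}=2K$. A start of device $i$ raises it by $1/n_{kr}\ge\mu_i/(2X_k)$, with both sides evaluated after the start, and $X_k\le X_k^0+a_k$. Hence
\begin{equation}\label{new}
\begin{split}
\overline\E\sum_k\frac{a_k}{\sqrt{X_k^0+a_k}}&\le2x\sqrt{K\nu},\\
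\overline\E\sum_k\frac{a_k}{X_k^0+a_k}&\le4Kx .
\end{split}
\end{equation}

By Markov's inequality, outside an event of $\overline\PP$-probability at most $1/4$, each of the four sums in \eqref{old} and \eqref{new} is at most $16$ times its bound. Since $64Kx\le1/2$, we then have $a_k\le X_k^0$ for all $k$. It follows that $v_k\le(128+16)KxX_k^0$ and $\sum_kv_k/\sqrt{X_k^0}\le(32\sqrt2+16)x\sqrt{K\nu}\le H/2$.
\end{IEEEproof}

In a regular window, packets started in the window account for at most the fraction
\[
\frac{a_k}{a_k+X_k^0-o_k}\le\frac{a_k+o_k}{a_k+X_k^0}\le p
\]
of $X_k$. Thus regularity and $\Delta(t)<x$ together imply the following event $\mathcal E$: the monitor holds the $i$-th arrival of the window for some $i$, and $U_i\le p$.

\subsubsection{A causal approximation}
The next lemma is in the spirit of the entropy bounds for monotone functions \cite{birman}. The approximation must be causal because the controller uses feedback.

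\begin{lemma}\label{lem:cover}
Let $j>0$. Consider right-continuous paths $z:[0,x]\to\mathbb R^{2K}$ with nondecreasing coordinates, $z(0)=0$ and $\|z(x)\|_1\le H$. There is a causal map from these paths to step functions $\hat z$ that takes at most $(600(1+K/j))^j$ values and satisfies $0\le\hat z\le z$ and
\begin{equation}\label{cover}
\int_0^x\|z-\hat z\|_2^2\,ds\le\frac{24\,xH^2}{1+j+j^2/K}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\delta=H/j$ and $R=\lceil j/K\rceil$. Split $(0,x]$ into $R$ left-open intervals of length $h=x/R$. A \emph{crossing} occurs when a coordinate first reaches or passes a positive multiple of $\delta$. One jump may cause several crossings. There are at most $\lfloor j\rfloor$ in total.

For each coordinate and interval, round the time of the $i$-th crossing up to a multiple of $h2^{-\lceil\log_2i\rceil}$. This delays it by at most $h/i$ and keeps it in its interval. Let each coordinate of $\hat z(s)$ be $\delta$ times the number of its rounded crossing times up to $s$. The map is causal, and $0\le\hat z\le z$.

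The numbers of crossings in the $2KR$ coordinate--interval pairs can be chosen in at most $\binom{2KR+\lfloor j\rfloor}{\lfloor j\rfloor}$ ways. Consider a pair with $l$ crossings. For $r\ge1$, the rounded times with $2^{r-1}<i\le2^r$ form a nondecreasing sequence of known length at most $2^{r-1}$ in a set of $2^r$ points. There are at most $8^{2^{r-1}}$ such sequences. Multiplying over $r$ with $2^{r-1}<l$ gives at most $64^l$ possibilities. Since $KR\le j+K$, the number of values of $\hat z$ is at most
\[
\big(64e(1+2KR/j)\big)^j\le\big(600(1+K/j)\big)^j .
\]

Each coordinate of $z-\hat z$ is a remainder modulo $\delta$, plus $\delta$ times the number of crossings currently being delayed. Let $w=\max(1,j,j^2/K)$. The squared remainders sum to at most $\min(H^2,\delta H,2K\delta^2)\le2H^2/w$. In a pair with $l$ crossings, the squared number of delayed crossings has integral at most $\sum_{i,i'\le l}h/\max(i,i')\le2lh$. The delay terms therefore have total squared integral at most $2\delta^2\lfloor j\rfloor x/R\le2xH^2/w$. So the left side of \eqref{cover} is at most $8xH^2/w$, and $3w\ge1+j+j^2/K$.
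\end{IEEEproof}

\subsubsection{Change of measure}
We use an information-spectrum argument, as in \cite{verduhan}, with $U$ in the role of the message. Assume $p\le1/2$ and condition on $\mathcal H$. Let $\sigma$ be the first time at which \eqref{regular} fails, or $x$ if it never does. Labels with $X_k^0=0$ are unused before $\sigma$, and we omit them.

Let $z$ have the coordinates $a_k/\sqrt{X_k^0}$ and $d_k/\sqrt{X_k^0}$, frozen at their left limits if \eqref{regular} fails. Lemma \ref{lem:cover} applies to $z$. Undoing the normalization gives adapted approximations $\hat a_k$ and $\hat d_k$. Put
\[
b_k=X_k^0+\hat a_k-\hat d_k\ge X_k^0/2 .
\]
Before $\sigma$, both $a_k-\hat a_k$ and $d_k-\hat d_k$ are nonnegative, so $\sum_k(X_k-b_k)^2/b_k\le2\|z-\hat z\|_2^2$. By \eqref{tail},
\[
\PP(\Lambda>\gamma)\le\frac{1+D}\gamma,\qquad D=\frac{48\,xH^2}{1+j+j^2/K}.
\]

Fix one possible value of $\hat z$. It determines deterministic intensities $b_k$. Let $\mathbb Q$ be the law under which $Y$ is a Poisson process with these intensities, independent of $U$. Given $\mathcal H$, the monitor's choice is a function of $Y$. Hence $\mathbb Q(\mathcal E)\le p$. On regular windows with this value of $\hat z$, formula \eqref{density} shows that the density of $(U,Y)$ under $\PP$ is $e^\Lambda$ times its density under $\mathbb Q$. Splitting according to whether $\Lambda>\gamma$, and summing over the values of $\hat z$, gives
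\begin{equation}\label{key}
\begin{split}
&\PP(\Delta(t)<x,\ \text{regular})\\
&\qquad\le\frac{1+D}\gamma+\big(600(1+K/j)\big)^je^\gamma p .
\end{split}
\end{equation}

\subsubsection{Choice of parameters}
Let $u=\ln(2+K/L)$ and $j=c_1J=c_1L/u$, with $0<c_1\le1$. Then $1+K/j\le(1+u)e^u/c_1\le e^{2u}/c_1$. Hence
\[
j\ln\big(600(1+K/j)\big)\le c_1L\Big(2+\frac{\ln(600/c_1)}{\ln2}\Big)\le\frac L{12}
\]
for a small absolute $c_1$, which we now fix.

Take $x=c_0\Phi(\nu,K)$. Then $D\le48\cdot128^2c_0^3L/c_1^2$. Also, $J\le L/\ln2$ gives
\[
(K\Phi)^3=e^{1-L}L(1+J+J^2/K)=O(e^{-3L/4}).
\]
For a small absolute $c_0$, we therefore have $D\le L/96$ and $\ell:=\ln(1/p)\ge L/4+24$. Choose $\gamma=\ell/3$. The first term in \eqref{key} is at most $1/8$, and the second is at most $e^{-\ell/3}<1/8$. Together with Lemma \ref{lem:reg}, this proves Proposition \ref{conv}.

In the setting of Remark \ref{blind}, the intensities are functions of $\mathcal H$ and $Y$ alone. Thus $Y$ is independent of $U$ given $\mathcal H$, and $\PP(\mathcal E)\le p$. The remark follows from Lemma \ref{lem:reg} with $x=1/(576K)$.

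\subsection{Proof of Theorem 1: Upper Bound}\label{app:upper}
Scale time so that all rates lie in $[1,\kappa]$. Below, $C$ denotes constants that depend only on $\kappa$, and $L,J$ are given by \eqref{LJ} with $\nu=N$.

We may assume that $K\le\sqrt N$ and $L\ge L_0$, where $L_0$ is a large constant that depends only on $\kappa$ and is chosen last. Otherwise, use only $K'=\lfloor\sqrt Ne^{-L_0/2}\rfloor\le K$ labels. If $K'\ge1$, it satisfies the assumption and $\Phi(N,K')\le CN^{-1/2}$. If $K'=0$, then $N$ is bounded, and one ZW device has average AoI at most $2$. Note that $L\ge L_0$ forces $N$ to be large.

The policy borrows two ideas from feedback coding. One is to describe the past behavior of the channel to the receiver, as in \cite{ooi}. The other is to cancel decoding errors in a confirmation phase \cite{yamamoto}, using a signal that is costly but rare \cite{kramer}.

\subsubsection{Parameters}
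We use $G$ groups of $S$ labels. A position is sent by $P$ bursts spread over $R$ slots, and the monitor looks back over $g$ frames. Put $q_0=\lceil1152\kappa^2\rceil$.
\begin{itemize}
\item Case 1: $L\ge(\ln N)/100$. Take $A=100$, $S=K$, $G=g=1$, $P=\lceil4(A+1)J\rceil$ and $R=\lceil P(q_0+1+K/L)/K\rceil$.
\item Case 2: $L<(\ln N)/100$. Take $A=P=R=1$, $S=\lceil e^{8L}\rceil$, $G=\lfloor K/(2S)\rfloor$ and $g=\lceil\log_2N\rceil$. Here $K\ge N^{0.495}$ and $S\le2N^{0.08}$, so $G\ge N^{0.4}\ge g$.
\end{itemize}
In both cases, $q=\lfloor SR/P\rfloor$ satisfies
\begin{equation}\label{q}
q\ge q_0,\qquad P\ln q\ge4(A+1)L .
\end{equation}
Moreover, $K/4\le SG\le K$, $P\le C(1+J)$ and $R\le C(1+J/K)$. With $B=2^{14}\cdot144^2\cdot101\kappa$, define
\begin{gather*}
x=\Big(\frac{BLPR}{NK}\Big)^{1/3},\quad\tau=\frac xR,\quad\rho=\frac{Kx}{144P},\\
n=\Big\lfloor\frac N{2K}\Big\rfloor,\quad m=\lfloor\rho n\rfloor,\quad M=\lfloor e^L\rfloor .
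\end{gather*}
Then $N^{-1/2}\le x\le C\Phi(N,K)$, so it suffices to achieve average AoI at most $Cx$.

Since $(Kx)^3=BLPRe^{1-L}$ and $1\le P,R\le CL$, a large $L_0$ ensures
\begin{equation}\label{rho}
e^{-L/2}\le\rho\le Kx\le e^{-L/4}.
\end{equation}
We have $n\ge N/(4K)$, so $\rho n\ge\sqrt N/(4\sqrt e)\ge2$ and $\rho/2\le m/n\le\rho$. Using $\rho P\le1$ and $\rho\ge q\tau/144$, we obtain
\begin{gather}
m\tau\ge\frac{m^2\tau P}n\ge\frac{BL}{16\cdot144^2}\ge1024\kappa(A+1)L,\label{snr}\\
m\ge4\kappa^2n\tau.\label{bias}
\end{gather}

\subsubsection{The policy}
Divide time into frames. A frame consists of one \emph{data slot}, $R$ \emph{pointer slots} and one \emph{veto slot}, each of length $2\tau$. Its length $T$ lies in $[2x,6x]$, and $GT\le6Kx\le1$.

Give each of the $SG$ group labels $n$ devices of its own. This uses at most $N/2$ devices. Assign the frames to the groups cyclically. A \emph{burst} on a label simultaneously starts the first $m$ of its devices that were idle at the beginning of the slot. If there are fewer than $m$, the burst is \emph{blocked} and nothing is started.

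A \emph{cell} is a pair consisting of a pointer slot and a label of the current group. Fix $P$ disjoint blocks of $q$ cells. For each frame, the seed independently supplies a uniform \emph{data label} from the group and $M$ independent codewords. A codeword selects one uniform cell in each block, independently across blocks.
\begin{itemize}
\item \emph{Data.} At the beginning of the data slot, the controller sends a burst on the data label. Among the arrivals with that label in the slot, let $I$ be the position of the first packet of this burst. If there is none, or if its position exceeds $M$, set $I=1$.
\item \emph{Pointer.} For each cell of codeword $I$, the controller sends a burst on that cell's label at the midpoint of its slot.
\item \emph{Decoding.} For each cell, the monitor subtracts the number of arrivals with its label in the first half of its slot from the number in the second half. The score of a codeword is the sum of these differences over its cells. Let $\hat I$ be the first index with the largest score. The \emph{decoded packet} is the $\hat I$-th arrival with the data label in the data slot, if it exists.
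\end{itemize}
The frame \emph{succeeds} if the decoded packet exists and belongs to its data burst. The controller can run the decoder, so it knows whether the frame has succeeded.

In Case 1, the veto slot is unused, and a frame is \emph{accepted} if its decoded packet exists. In Case 2, acceptance also requires that no veto is seen, as described in Step 4. The monitor holds the decoded packet of the latest accepted frame among the last $g$ completed frames. If there is none, it holds the latest arrival.

For the analysis, attach to each scheduled packet, whether sent or not, an independent standard exponential \emph{lifetime}. On device $i$, its service time is its lifetime divided by $\mu_i$. Thus service ends no later than the lifetime does.

\subsubsection{The failure probability}
\begin{lemma}\label{lem:fail}
Each frame fails with probability at most $5e^{-AL}$.
\end{lemma}
\begin{IEEEproof}
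\emph{Blocking.} Index the lifetimes by frame, block (or data burst) and packet number. A frame's codebook is independent of $I$, the earlier codebooks, the data labels and all lifetimes. Hence the locations of all scheduled bursts and all lifetimes are mutually independent.

In one frame of its group, a label receives on average at most $1/S+R/q\le3P/S$ bursts. The group's frames recur with period $GT\le1$. Fix a burst and condition on its location. At the beginning of its slot, the mean number of earlier scheduled packets with its label and an unexpired lifetime is at most
\[
\frac{3Pm}S\Big(2+\frac1{GT}\Big)\le\frac{18Pm}{Kx}\le\frac n8 .
\]
This number is a sum of independent variables in $[0,m]$, and blocking requires it to exceed $n-m\ge n/2$. By Chernoff's bound with parameter $1/m$, this has probability at most $\exp\big(\frac{(e-1)n}{8m}-\frac n{2m}\big)\le e^{-n/(4m)}$.

\emph{The position.} Suppose that the data burst is not blocked. The probability that none of its packets arrives in the data slot is at most $e^{-2m\tau}$. Until one does, each arrival with the data label belongs to the burst with conditional probability at least $m/(\kappa n)$. So the position exceeds $M$ with probability at most $e^{-Mm/(\kappa n)}$.

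\emph{Decoding.} A given wrong codeword agrees with codeword $I$ in more than $P/2$ blocks with probability at most $2^Pq^{-P/2}\le q^{-P/4}$. Condition on the codebook and $I$, and suppose that the two differ in at least $P/2$ blocks. Their score difference involves at most $2P$ cells.

Given the history at the beginning of a slot, each of its cells receives contributions from at most $n$ packets, and all these contributions are independent. Each lies in $\{-1,0,1\}$ and has second moment at most $2\kappa\tau$. A packet already in service on device $i$ has mean contribution $-(1-e^{-\mu_i\tau})^2\in[-\kappa^2\tau^2,0]$. A packet started at the midpoint has mean contribution at least $\tau/2$.

If no burst is blocked, each block in which the codewords differ adds at least $m\tau/2-n\kappa^2\tau^2\ge m\tau/4$ to the sum of conditional means of the score difference, by \eqref{bias}. Let $W$ be the score difference minus that sum. Without blocking, the wrong codeword can tie or win only if $W\le-m\tau P/8$. Apply $e^y\le1+y+y^2$ for $|y|\le1$, slot by slot. This gives $\E e^{-\theta W}\le\exp(4\kappa\theta^2n\tau P)$ for $0\le\theta\le1/2$. With $\theta=m/(64\kappa n)$,
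\[
\PP(W\le-m\tau P/8)\le e^{-m^2\tau P/(1024\kappa n)} .
\]

The failure probability is therefore at most
\begin{multline*}
(P+1)e^{-n/(4m)}+e^{-2m\tau}+e^{-Mm/(\kappa n)}\\
+Mq^{-P/4}+Me^{-m^2\tau P/(1024\kappa n)} .
\end{multline*}
By \eqref{rho}, $n/m\ge e^{L/4}$ and $Mm/n\ge e^{L/2}/4$. Together with \eqref{q} and \eqref{snr}, this bounds each term by $e^{-AL}$ when $L_0$ is large.
\end{IEEEproof}

Different groups have separate devices, lifetimes and codebooks. Their sequences of failures are therefore independent.

\subsubsection{The veto in Case 2}
In this case failures are too frequent to be ignored, so the controller cancels them. At least $K/2$ labels and $N/2$ devices lie outside the groups. For each frame, the seed supplies an independent uniform \emph{veto label} among these labels. The monitor sees a veto if a packet with that label arrives in the frame's veto slot.

After a success, the controller sends nothing in the veto slot. After a failure, it schedules packets with the veto label on the spare devices, so that $\lceil5/r\rceil$ have been scheduled when time $r$ remains in the slot. It stops as soon as one of their lifetimes expires. It can do this causally, since a lifetime is $\mu_i\ge1$ times an observed service time. If no spare device is idle, the packet is not sent and the controller simulates its lifetime. Thus, in terms of lifetimes, the potential vetoes of different frames are independent of each other and of all data and pointer traffic.

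The procedure stops with hazard rate at least $5/r$. It is still running with time $r$ left with probability at most $(r/2\tau)^5$. Hence it stops inside the slot almost surely. If $r_*$ is the time then left, it has scheduled $Z\le6/r_*$ packets, and $\E(2\tau/r_*)^4\le5$. So $(\E Z^4)^{1/4}\le5/\tau$. At time $s$ after the slot, the number of unexpired lifetimes is dominated by a $\mathrm{Binomial}(Z,e^{-s})$ variable. Its mean is at most $5e^{-s}/\tau$, and its fourth moment is at most $e^{-s}(5/\tau)^4$.

For frame $f$, let $V_f$ count the veto packets that are unexpired at the beginning of its veto slot or are scheduled in that slot. Summing over frames and using Lemma \ref{lem:fail} gives $\E V_f\le Ce^{-L}/\tau^2$. The contributions of the $G$ groups to $V_f$ are independent. By Minkowski's inequality, each has fourth moment at most $C/(G\tau^2)^4$. Consequently $\E(V_f-\E V_f)^4\le C/(G^2\tau^8)$. Put $V_*=e^{-3L/4}/\tau^2$. Then $V_*\ge2\E V_f$, so
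\begin{equation}\label{V}
\PP(V_f>V_*)\le Ce^{3L}/G^2\le CN^{-3/4}.
\end{equation}

Suppose that $V_f\le V_*$. Since $\tau=x\ge N^{-1/2}$, we have $V_*\le N/2$.
\begin{itemize}
\item If frame $f$ fails, all its veto packets are sent, and one arrives in the veto slot. The frame is not accepted.
\item If frame $f$ succeeds, only an earlier veto packet can prevent acceptance. Condition on all data and pointer traffic and on the veto traffic before the slot. The veto label is still uniform. By \eqref{rho}, a veto is seen with probability at most $V_*\cdot2\kappa\tau\cdot2/K\le4\kappa e^{-L/4}\le1/4$.
\end{itemize}

\subsubsection{The average AoI}
Fix $t\ge(g+1)T$. We first bound the cost of rare events. Just after each frame begins, some device is busy, because the data burst is either sent or blocked. For $2\le u\le t$, the probability of no arrival in $(t-u,t]$ is therefore at most $e^{1-u}$.

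If there is such an arrival, the held packet also arrived in $(t-u,t]$, since $(g+1)T\le2$. Its age can then exceed $2u$ only if some transmission lasted throughout $(t-2u,t-u]$. Thus $\PP(\Delta(t)>2u)\le(N+e)e^{-u}$ for all $u\ge2$, the case $2u\ge t$ being trivial. Integrating from $u=2\ln N$ shows that every event $\mathcal F$ satisfies
\begin{equation}\label{rare}
\E[\Delta(t)\mathbf 1_{\mathcal F}]\le C\,\big(\PP(\mathcal F)+1/N\big)\ln N .
\end{equation}

In Case 1, the last completed frame fails with probability at most $5e^{-100L}\le5/N$. If it succeeds, then $\Delta(t)\le2T$. Hence $\E\Delta(t)\le2T+C(\ln N)/N\le Cx$.

In Case 2, let $\mathcal G$ be the event that $V_f\le V_*$ for each of the last $g$ completed frames. These frames belong to distinct groups, so they fail independently. Condition on all data and pointer traffic, apply Step 4 to the frames in chronological order, and then average. For $i\le g$, this gives
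\begin{multline*}
\PP(\mathcal G,\ \text{none of the last $i$ frames is accepted})\\
\le(5e^{-L}+1/4)^i\le2^{-i}.
\end{multline*}
On $\mathcal G$, every accepted frame among the last $g$ has succeeded. If the latest one is the $i$-th last frame, then $\Delta(t)\le(i+1)T$. Apply \eqref{rare} to the event that $\mathcal G$ fails or none of the $g$ frames is accepted. By \eqref{V},
\[
\E\Delta(t)\le T\sum_{i\ge1}(i+1)2^{1-i}+CN^{-3/4}\ln^2N\le Cx .
\]
This completes the proof of Theorem \ref{main}.

\subsection{Proof of Theorem 2}\label{app:hetero}
Scale time so that $\max_i\mu_i=1$, and put $\nu=\sum_i\mu_i^3\ge1$. Since $\Phi(\nu,1)\ge\nu^{-1/3}$, Proposition \ref{conv} gives the lower bound.

Devices of rate at most $1/(2N)$ contribute at most $1/8$ to $\nu$. The others fall into $O(1+\ln N)$ classes with rates in $(2^{-r-1},2^{-r}]$. Some class, with $N'$ devices, therefore has $N'2^{-3r}\ge c\nu/(1+\ln N)$ for an absolute $c>0$. Use only this class. Theorem \ref{main} with $\kappa=2$ and $K=1$ bounds the minimum average AoI by
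\[
\frac{C(1+\ln N')}{2^{-r}(N')^{1/3}}\le\frac{C'(1+\ln N)^{4/3}}{\nu^{1/3}},
\]
where $C$ and $C'$ are absolute.

\subsection{Proof of Corollary 2}\label{app:hybrid}
Holding the latest type-2 update gives average AoI $1/\lambda$. With Theorem \ref{main}, this proves the upper bound.

For the lower bound, include all type-2 arrival times in the seed. The proofs of Proposition \ref{conv} and \eqref{union} then apply unchanged to the event that the monitor holds a type-1 packet younger than $x=c\,\Phi(N,K)/\mu$. This event has $\overline\PP$-probability at most $1/2$. A type-2 update younger than $1/(4\lambda)$ exists with probability at most $1/4$. Hence the average AoI is at least $\frac14\min\{x,1/(4\lambda)\}$.

\end{document}
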